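# The worst-case variance of the projection estimator for Gaussian probability gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug and Weisshaupt estimate the derivative of the Gaussian probability of a moving polyhedron by projecting one normal sample onto all bounding hyperplanes. We ask what it costs to use the same sample for every hyperplane. Consider the standard normal distribution and polyhedra given by at most $m$ inequalities, whose facets move with speed at most one. We show that the largest variance, taken over all dimensions, is
$$m\exp\Big(-(2+o(1))\sqrt{\log(4/3)\,\log m}\Big).$$
In a fixed dimension $s\ge3$ it has the exact order $m^{(s-2)/(s-1)}$, and in the plane it has the order $\log m$. With a fresh sample for each hyperplane the variance is at most one. The dependence created by the shared sample can therefore be almost as large as the Cauchy–Schwarz inequality permits.

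## 1 Introduction

The reliability of a network with random demand is the probability of a polyhedron that depends on the link capacities. To optimize it one needs derivatives of this probability, which are integrals over the facets [18]. For normal demand, Pflug and Weisshaupt [16, Algorithm 3] gave an unbiased estimator that treats all facets with a single sample. In their example it needs far fewer runs than a finite difference method. In this article we determine how large its variance can be.

Let $X$ have the standard normal distribution $\gamma$ on $\mathbb R^s$. Any nondegenerate normal distribution reduces to this one by an affine map. Let
$$P=\{x:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\}$$
be compact with nonempty interior, where $\|a_i\|=1$ and the pairs $(a_i,b_i)$ are distinct. Put
$$F_i=\{y\in P:\langle a_i,y\rangle=b_i\},\qquad \pi_ix=x+(b_i-\langle a_i,x\rangle)a_i,\qquad Q_i=\{x:\pi_ix\in P\}.$$
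Thus $Q_i=F_i+\mathbb Ra_i$ is the orthogonal prism over $F_i$.

If the data depend differentiably on a parameter that moves in direction $\tau$, the normal speed of $F_i$ at $y$ is $f_i(y)=D_\tau b_i-\langle y,D_\tau a_i\rangle$. The estimator of $D_\tau\gamma(P)$ in [16] is
$$Z=\sum_i f_i(\pi_iX)\,\varphi(b_i)\,\mathbf 1_{Q_i}(X),\tag{1}$$
where $\varphi$ is the one-dimensional standard normal density. We normalize the motion by requiring $|f_i|\le1$ on $F_i$. Then
$$|Z|\le S:=\sum_i\varphi(b_i)\mathbf 1_{Q_i}(X),$$
and $Z=S$ when all facets move outward with unit speed. So the problem is to find how much the prisms over the facets of a convex polyhedron can overlap in $L^2(\gamma)$.

The first moment is well understood. $\mathbb ES$ is the Gaussian surface area of $P$, and by results of Ball [1] and Nazarov [14] (see also [4]),
$$\mathbb ES\le\min\{4s^{1/4},\ \sqrt{2\log m}+2\}.\tag{2}$$
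For $x\in P$, the count $\sum_i\mathbf 1_{Q_i}(x)$ is the number of facets on which $P$ can rest when its centre of mass is $x$. Its average over $P$ is bounded by the results of Hann [8] and Hug [10] on normals of convex bodies; see [7] for a survey. In stochastic programming, Henrion and Möller [9] express each facet integral by a lower-dimensional Gaussian probability and so control its precision. We know of no earlier sharp estimate of the second moment of $S$.

Overlapping prisms also occur in the Kakeya problem. Our argument in fixed dimension adapts Córdoba's $L^2$ method [5] to prisms of arbitrary shape, using a packing condition of the type studied by Wang and Zahl [20]. Kakeya maximal inequalities, such as the one announced in [15], concern congruent tubes in a fixed dimension and allow the loss of a small power. We do not use them. Our main result is uniform in the dimension and needs a different method.

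Section 2 shows on an example what can go wrong, and section 3 states the main theorem. Section 4 contains the lower bounds. Section 5 proves a dilation inequality for polyhedra of small Gaussian measure, which is used in section 6 for the dimension-free upper bound. Section 7 treats fixed dimensions. The Appendix collects standard facts.

We write $g$ for the density of $\gamma$, $\lambda$ for Lebesgue measure, $\mathbb B$ for the unit ball, and $\bar\Phi(b)=\int_b^\infty\varphi$. Throughout,
$$L=\log m,\qquad \kappa=\log(4/3).$$

## 2 A motivating example

The effect appears already for a polyhedron close to a ball of probability $1/2$. Let $a_1,\dots,a_m$ be a maximal $1/(2\sqrt s)$-separated subset of the unit sphere, so that $m\le(5\sqrt s)^s$. Let $b_i=\sqrt s$, and move all facets outward with unit speed.

**Claim.** *As $s\to\infty$, $\gamma(P)\to1/2$ and the derivative $\mathbb ES$ tends to $1/\sqrt\pi$. However, for fixed $\varepsilon>0$, the average of $n\le m^{1-\varepsilon}$ independent copies of $Z=S$ tends to $0$ in probability.*

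**Proof.** Every unit vector has inner product at least $1-1/(8s)$ with some $a_i$. Hence $\sqrt s\,\mathbb B\subseteq P\subseteq\sqrt{s+1}\,\mathbb B$. The divergence theorem gives
$$\mathbb ES=s^{-1/2}\int_P(s-\|x\|^2)\,d\gamma .$$
The variables $(s-\|X\|^2)/\sqrt s$ have bounded second moments and converge in law to $N(0,2)$. This proves the first two assertions.

Each $Q_i$ lies within distance one of the line $\mathbb Ra_i$, and $\mathbf 1_{Q_i}(X)$ is independent of $\langle a_i,X\rangle$. Therefore
$$\mathbb E[S;\ \|X\|>\log s]\le2\bar\Phi(\log s-1)\,\mathbb ES\to0 .$$
By (A1) in the Appendix, the probability that one of the $n$ samples has norm at most $\log s$ is at most $n(e\log^2s/s)^{s/2}$, which tends to $0$. Markov's inequality finishes the proof. □

Here all prisms pass through the centre of the ball, and almost all of the mean of $S$ comes from a set that the simulation does not visit.

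## 3 The main theorem

Let $V_s(m)$ be the supremum of $\operatorname{Var}Z$ over all polyhedra in $\mathbb R^s$ as above with at most $m$ inequalities, and all motions with $|f_i|\le1$ on $F_i$. Let $V(m)=\sup_sV_s(m)$.

**Main Theorem.** *As $m\to\infty$, the following hold.*

*(i) Over all dimensions,*
$$V(m)=m\exp\Big(-(2+o(1))\sqrt{\log(4/3)\,\log m}\Big).$$
*The lower bound is attained in dimension $s\sim\sqrt{\log m/\log(4/3)}$.*

*(ii) Up to positive factors depending only on $s$,*
$$V_2(m)\asymp\log m,\qquad V_s(m)\asymp m^{(s-2)/(s-1)}\quad(s\ge3).$$

The upper bounds use the outer half-prisms $O_i=F_i+(0,\infty)a_i$. Their disjointness also underlies the first moment bounds in [8] and [14].

**Lemma 1.** *The sets $O_i$ are pairwise disjoint, and*
$$\langle a_i-a_j,\,y-y'\rangle\ge0\qquad(y\in O_i,\ y'\in O_j).\tag{3}$$
*Moreover,*
$$\sum_i\varphi(b_i)^2\gamma(Q_i)\le\sum_i\bar\Phi(b_i)\gamma(Q_i)\le1-\gamma(P).\tag{4}$$

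**Proof.** Write $y=p+ta_i$ and $y'=p'+t'a_j$ with $p\in F_i$, $p'\in F_j$ and $t,t'>0$. The left side of (3) equals
$$\langle a_i,p-p'\rangle+\langle a_j,p'-p\rangle+(t+t')(1-\langle a_i,a_j\rangle),$$
a sum of three nonnegative terms. If $y=y'$, all three vanish, so $(a_i,b_i)=(a_j,b_j)$.

The second inequality in (4) follows because $\gamma(O_i)=\bar\Phi(b_i)\gamma(Q_i)$ and $O_i\cap P=\emptyset$. The first follows from $\varphi(b)=\int_b^\infty t\varphi(t)\,dt\le\bar\Phi(b)^{1/2}$. □

Suppose that each term of (1) is computed from its own independent sample, as Algorithm 2 of [16] allows. Then (4) bounds the variance by the failure probability $1-\gamma(P)$, and the number of projections and membership tests is unchanged. For the shared sample, (4) and the Cauchy–Schwarz inequality give $V(m)\le m$. Part (i) shows how little this bound can be improved.

Each single term has the same distribution in both versions, so the variances of individual facet derivatives do not reveal the difference. It matters when one parameter moves many facets, as a link capacity can under adaptive routing [16, section 7].

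## 4 Polyhedra with large variance

We use random halfspaces tangent to a sphere, as in [14]. To obtain the right constant, we confine the normals to a cap and move the centre of the sphere away from the origin.

**Lemma 2.** *Let $d=s-1\ge1$, $n\ge1$, $r>0$, $0<\theta\le\pi/2$ and $z\in\mathbb R^s$, and let $u$ be a unit vector. Put $\rho=r\sin\theta\,(2n)^{-1/d}$. There are distinct unit vectors $a_1,\dots,a_n$, at angle at most $\theta$ from $u$, such that the prisms of $\{x:\langle a_i,x-z\rangle\le r,\ i\le n\}$ satisfy*
$$\int_{z+\rho\mathbb B}\Big(\sum_{i\le n}\mathbf 1_{Q_i}\Big)^2d\gamma\ge\frac{n^2}4\,\gamma(z+\rho\mathbb B).$$

**Proof.** Choose the $a_i$ independently and uniformly in the cap. Fix $x\in z+\rho\mathbb B$ and condition on $a_i$. Then $\pi_ix-z=ra_i+y$ with $y\perp a_i$ and $\|y\|\le\rho$. The point $\pi_ix$ violates the $j$-th inequality only if $a_j$ is within angle $\psi=\arctan(\rho/r)$ of $ra_i+y$. For $j\neq i$ this has probability at most
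$$\frac{\int_0^\psi\sin^{d-1}t\,dt}{\int_0^\theta\sin^{d-1}t\,dt}\le\frac{\tan^d\psi}{\sin^d\theta}=\frac1{2n}.$$
Hence $x\in Q_i$ with probability at least $1/2$. By Jensen's inequality and Fubini's theorem, the asserted bound holds on average over the $a_i$. □

**The lower bounds of the Main Theorem.** Take $n=m-s-1$. We use the remaining $s+1$ inequalities to intersect the polyhedron with a large simplex, which makes it compact and does not change the integral in Lemma 2. Choose
$$\theta=\pi/3,\qquad r^2=3d/4,\qquad z=-\tfrac23ru .$$
Then $b_i=r+\langle a_i,z\rangle\in[r/3,2r/3]$ for $i\le n$. Thus $b_i^2\le d/3$, $\|z\|^2=d/3$ and $\rho=\frac34\sqrt d\,(2n)^{-1/d}$. By the symmetry of the ball,
$$\gamma(z+\rho\mathbb B)\ge e^{-\|z\|^2/2}\gamma(\rho\mathbb B)\ge e^{-d/6-\rho^2/2}\,\frac{(\rho^2/2)^{s/2}}{\Gamma(s/2+1)} .$$
Since $\varphi(b_i)^2\ge e^{-d/3}/(2\pi)$, Stirling's formula gives
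$$\mathbb ES^2\ge s^{-O(1)}e^{-\rho^2/2}\,(3/4)^d\,n^{1-1/d}.$$
For fixed $s\ge3$ this is the lower bound in (ii). For $d=\lceil\sqrt{L/\kappa}\rceil$ it is the lower bound in (i). In both cases $\rho\to0$, and $(\mathbb ES)^2$ is negligible by (2).

For $s=2$ take the regular $m$-gon with all $b_i=1$. A point $x$ with $1/m\le\|x\|\le1$ lies in $Q_i$ whenever its angle with $a_i$ is at most $\pi/(m\|x\|)$. This holds for at least $\lfloor1/\|x\|\rfloor$ indices. Integration shows that $\mathbb ES^2$ is at least a constant times $\log m$, while $\mathbb ES$ is bounded. □

**Remark.** For fixed $s\ge3$, the order in (ii) is attained by networks with fixed routing and reliability at least $0.99$. Apply Lemma 2 with $z=0$, a cap inside the positive orthant, and $r$ such that $\gamma(r\mathbb B)\ge0.99$. Let $s$ origin-destination pairs have the demand vector $\bar\xi+X$, where $\bar\xi=(2r,\dots,2r)$, and let them share $n$ parallel links. Link $i$ carries the fraction $a_{ik}/n$ of demand $k$ and has capacity $(r+\langle a_i,\bar\xi\rangle)/n$. Access links and a link for the remaining traffic have ample capacity. For the direction that raises all $n$ capacities at rate $1/n$, the variance of $Z$ is at least of order $n^{(s-2)/(s-1)}$.

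## 5 Dilations of polyhedra of small measure

In sections 5 and 6, $m$ is large and all estimates are uniform in the dimension.

De, Nadimpalli and Servedio [6] bound the derivative of the Gaussian measure of an intersection of $m$ halfspaces under dilation by $O(\log m)$. This bound is additive, and our prisms may have measure about $1/m$. We need a relative bound.

**Lemma 3.** *Let $K$ be an intersection of at most $m$ closed halfspaces with $\gamma(K)\ge m^{-2}$. Let $z$ be the mean of $\gamma(\cdot\mid K)$ and $K(t)=z+t(K-z)$. There is an absolute constant $c$ such that*
$$\gamma(K(1+t))\le e^{ctL^3}\gamma(K)\qquad(t\ge0).$$

**Proof.** Put $\eta=1/(2000L)$. The function $t\mapsto\log\gamma(K(t))$ is concave and nonpositive. It therefore suffices to prove
$$\gamma(K(1-\eta))\ge e^{-O(L^2)}.\tag{5}$$

Let $\Omega$ be the set of $x$ such that, for every $k\ge1$, the projection of $x$ onto the span of any $k$ linearly independent normals of $K$ has squared norm at most $20kL$. Since $\mathbb P\{\chi_k^2>20kL\}\le2^{k/2}m^{-5k}$, a union bound gives $\gamma(\Omega^c)\le2m^{-4}$.

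Let $q(x)$ be the point of $K(1-2\eta)$ nearest to $x$, and put $v=x-q(x)$. Let $k=k(x)$ be the codimension of the face containing $q(x)$ in its relative interior. Then $v$ lies in the span of $k$ independent normals. The sums of the relatively open faces and their normal cones partition $\mathbb R^s$. Hence, for $r>0$, the map
$$\Lambda_rx=q(x)+rv$$
is injective and piecewise affine, with Jacobian $r^{k(x)}$.

Let $x\in K\cap\Omega$. The point $x-2\eta(x-z)$ belongs to $K(1-2\eta)$, so $\|v\|^2\le2\eta\langle v,x-z\rangle$. We have $|\langle v,x\rangle|\le5\sqrt{kL}\,\|v\|$, and $\|z\|\le2\sqrt L$ by Proposition 1. Thus
$$\|v\|\le14\eta\sqrt{kL}.$$
For $0<r\le3$ it follows that $\|\Lambda_rx\|^2-\|x\|^2\le300\eta kL=0.15k$, and so
$$g(\Lambda_rx)\ge(e/3)^kg(x).\tag{6}$$

First take $r=3$. By (6),
$$1\ge\gamma(\Lambda_3(K\cap\Omega))\ge\int_{K\cap\Omega}e^{k(x)}\,d\gamma(x).$$
Consequently the set $K^*=\{x\in K\cap\Omega:k(x)\le3L\}$ has measure at least $m^{-2}-2m^{-4}-m^{-3}\ge m^{-2}/2$.

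Now take $r=m^{-3}$. On $K^*$ we have $r\|v\|\le25\eta Lm^{-3}\le\eta m^{-2}/2$. By Proposition 1, $rv\in\eta(K-z)$, so $\Lambda_r(K^*)\subseteq K(1-\eta)$. Using (6) again,
$$\gamma(K(1-\eta))\ge(er/3)^{3L}\,m^{-2}/2 .$$
This is (5). □

## 6 The proof of the dimension-free upper bound

Put $h=L^{1/3}$ and $I=\{j:|b_j|\le h\}$. The next lemma bounds the total overlap of the prisms with one small polyhedron. We will apply it to $K=Q_i$.

**Lemma 4.** *Fix $0<\beta<1$. If $K$ is an intersection of at most $m$ closed halfspaces with $\gamma(K)\le m^{-\beta}$, then*
$$\sum_{j\in I}e^{-b_j^2}\gamma(K\cap Q_j)\le\exp\big(-(2-o(1))\sqrt{\beta\kappa L}\big),$$
*uniformly in $s$, $P$ and $K$.*

The proof uses two parameters: the number $d$ of directions in which $K$ is thin, and the length $\ell$ of its chords in the directions $a_j$. Step 2 bounds the sum by about $\ell(3/4)^d$. Steps 3 and 4 show that $\ell^d\le m^{-\beta+o(1)}$ unless the sum is negligible.

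**Proof.** *Step 1: reductions.* Contributions of size $O(e^{-h^2/2})$ may be discarded, because $h^2/\sqrt L\to\infty$. In particular, we may assume $\gamma(K)\ge m^{-2}$.

Let $z$ and $\Sigma$ be the mean and covariance matrix of $\gamma(\cdot\mid K)$, and let $\mathcal E=\Sigma^{1/2}\mathbb B$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma^{1/2}$ with eigenvalues at most $L^{-2}$, and let $d$ be its rank. Define
$$\ell_j=\|\Sigma^{-1/2}a_j\|^{-1},\qquad u_j(x)=\ell_j\langle\Sigma^{-1}a_j,\,x-z\rangle .$$
By Proposition 1, $d\le L$ and $m^{-2}/2\le\ell_j\le1$. Also $\ell_ja_j\in\mathcal E$ and $u_j(x+ta_j)=u_j(x)+t/\ell_j$. Under $\gamma(\cdot\mid K)$, the function $u_j$ has mean zero and variance one.

Let $K_0$ consist of the $x\in K$ such that $|u_j(x)|\le3L$ for all $j$, and each of the $d$ coordinates of $\Pi(x-z)$ in an orthonormal eigenbasis has modulus at most $3/L$. By (A3), $\gamma(K\setminus K_0)=O(m^{-2})$. Furthermore,
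$$\|\Pi(x-z)\|\le3L^{-1/2}\qquad(x\in K_0),\tag{7}$$
and chords of $K_0$ parallel to $a_j$ have length at most $6L\ell_j$.

We discard three parts of each set $K\cap Q_j$:

- the points outside $K_0$, with total contribution $O(1/m)$;
- the points of $O_j$, with total contribution at most $\gamma(K)$, by disjointness;
- the points with $\langle a_j,x\rangle<-h$, with total contribution at most $2\pi\bar\Phi(h)$, by (4).

Every remaining point has depth $b_j-\langle a_j,x\rangle\in[0,2h]$. Divide the depths into intervals of length $1/L$, and the values $\ell_j$ into dyadic intervals. This gives $O(L^3)$ classes, and it suffices to treat one of them.

So fix $\ell\le1$ and $t_0\ge0$, let $J=\{j\in I:\ell\le\ell_j<2\ell\}$, and put
$$D_j=\{x\in K_0\cap Q_j:\ \langle a_j,x\rangle\ge-h,\ \ t_0\le b_j-\langle a_j,x\rangle\le t_0+1/L\},$$
$$Y=\sum_{j\in J}e^{-b_j^2}\gamma(D_j).$$
We must bound $Y$, and may assume $Y\ge e^{-h^2}$.

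*Step 2: expansion by the factor $4/3$.* We claim that
$$Y\le O(L^2)\,\ell\,(3/4)^d.\tag{8}$$
The sets $U_j=\pi_j(D_j)+(0,1/L]a_j\subseteq O_j$, $j\in J$, are disjoint. Define a map on their union by
$$\Psi(y)=y+\tfrac13\Pi(y-z)+\tfrac13t_0(a_j-\Pi a_j)\qquad(y\in U_j).$$
It is affine on each $U_j$, with determinant $(4/3)^d$.

The map is also injective. Suppose that $\Psi(y)=\Psi(y')$ with $y\in U_i$ and $y'\in U_j$. Applying $\Pi$ gives $\Pi(y-y')=0$. Taking the inner product with $y-y'$ then gives
$$0=\|y-y'\|^2+\tfrac13t_0\langle a_i-a_j,\,y-y'\rangle,$$
and $y=y'$ by (3).

Next we compare densities. Let $y=p+\sigma a_j\in U_j$ with $p\in\pi_j(D_j)$, and let $x=p-ta_j$ be any point of $D_j$ on the same line. Put $x^*=x+\frac43ta_j$. Then
$$\Psi(y)-x^*=\tfrac13\Pi\big(x-z+(t+\sigma-t_0)a_j\big)+\big(\sigma-\tfrac13(t-t_0)\big)a_j .$$
By (7), the first term has norm $O(L^{-1/2})$. The coefficient of $a_j$ in the second is $O(1/L)$. Since $\|z\|\le2\sqrt L$, we have $\|\Pi x^*\|=O(\sqrt L)$, and also $|\langle a_j,x^*\rangle|=O(h)$. Hence $\|\Psi(y)\|^2\le\|x^*\|^2+O(1)$.

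Write $\alpha=\langle a_j,x\rangle$, so that $b_j=t+\alpha$. The constant $4/3$ is chosen because of the identity
$$\|x\|^2+2b_j^2-\|x^*\|^2=\tfrac29(t+3\alpha)^2\ge0 .$$
It yields $g(\Psi(y))\ge c_1e^{-b_j^2}g(x)$ with an absolute constant $c_1>0$.

Let $g_j(p)=\sup\{g(x):x\in D_j,\ \pi_jx=p\}$. Changing variables and using the bound on the chords of $K_0$, we obtain
$$1\ge\gamma\Big(\Psi\Big(\bigcup_jU_j\Big)\Big)\ge\frac{c_1(4/3)^d}{L}\sum_{j\in J}e^{-b_j^2}\int_{\pi_j(D_j)}g_j(p)\,dp\ge\frac{c_1(4/3)^d}{12L^2\ell}\,Y .$$
This proves (8).

*Step 3: a small enlargement of $K$ has large mass.* For a compact convex set $M$ define
$$W(M)=\int_{\mathbb R^s}\max_{a\in M}\,(\mathbf 1_Kg)(y-a)\,dy .$$
This is a mixed integral in the sense of [13]. For $K=\mathbb R^s$ it is a rescaled Wills functional [19]. From $g(y-a)\le g(y)e^{\langle a,y\rangle}$ we get
$$W(M)\le\mathbb E\Big[\mathbf 1_{K+M}(X)\exp\max_{a\in M}\langle a,X\rangle\Big].\tag{9}$$

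Let $A$ be the convex hull of $0$ and the points $3ha_j$, $j\in J$. The sets $D_j+3ha_j\subseteq O_j$ are disjoint, so
$$W(A)\ge\sum_{j\in J}\gamma(D_j)\ge e^{-h^2}.$$

For an upper bound, consider the 1-Lipschitz function $w(x)=\max(0,\max_{j\in J}\langle a_j,x\rangle)$. It is at most $h+1$ on the disjoint sets $F_j+(0,1]a_j$, $j\in J$. Therefore
$$\mathbb P\{w(X)\le h+1\}\ge\varphi(h+1)\sum_{j\in J}\gamma(Q_j)\ge e^{-O(h^2)}.$$
By (A2), $\mathbb Ew(X)=O(h)$. Then (9) and (A2) give $W(eA)\le\mathbb Ee^{3ehw(X)}\le e^{O(h^2)}$.

By Proposition 2, $W(tA)$ is a polynomial in $t\ge0$ with nonnegative coefficients. Thus $u\mapsto\log W(e^uA)$ is convex, and its slope on $(-\infty,0]$ is at most $\log W(eA)-\log W(A)=O(h^2)$. With $\varepsilon=L^{-6}$ we conclude that
$$W(\varepsilon A)\ge e^{-O(h^2\log L)}=m^{-o(1)}.\tag{10}$$

*Step 4: the growth comes from the thin directions.* Put
$$A'=\varepsilon(\mathrm{id}-\Pi)A+\varepsilon\ell\,\Pi A .$$
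We have $A\subseteq(\mathrm{id}-\Pi)A+\Pi A$, $\dim\Pi A\le d$ and $\ell\le1$. Proposition 2 therefore gives
$$W(\varepsilon A)\le\ell^{-d}\,W(A').\tag{11}$$

For $j\in J$ we have $\ell\,\Pi a_j\in\Pi\mathcal E\subseteq\mathcal E$ and $(\mathrm{id}-\Pi)a_j\in L^2\mathcal E$. By Proposition 1,
$$A'\subseteq3h\varepsilon(1+L^2)\mathcal E\subseteq L^{-3}\big(\mathbb B\cap(K-z)\big).$$
Hence $K+A'\subseteq K(1+L^{-3})$, and Lemma 3 shows that $\gamma(K+A')=O(m^{-\beta})$.

The polytope $A'$ has at most $(m+1)^2$ vertices, each of norm at most $1/L$. Hölder's inequality with exponent $L$, applied to (9), gives
$$W(A')\le\gamma(K+A')^{1-1/L}\big((m+1)^2e^{1/2}\big)^{1/L}=O(m^{-\beta}).$$
Together with (10) and (11), this yields $d\log(1/\ell)\ge(\beta-o(1))L$. Consequently
$$\log(1/\ell)+\kappa d\ge2\sqrt{\kappa d\log(1/\ell)}\ge(2-o(1))\sqrt{\beta\kappa L}.$$
Inserting this in (8) proves the lemma. □

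**The proof of part (i).** Write $S=S_1+S_2$, where $S_1$ contains the terms with $i\in I$. By the Cauchy–Schwarz inequality and (4),
$$\mathbb ES_2^2\le m\sum_{i\notin I}\varphi(b_i)^2\gamma(Q_i)\le m\sup_{|b|>h}\frac{\varphi(b)^2}{\bar\Phi(b)}\le me^{-h^2/3}.$$
Since $\varphi(b_i)\varphi(b_j)\le\frac12(e^{-b_i^2}+e^{-b_j^2})$, symmetry gives
$$\mathbb ES_1^2\le\sum_{i\in I}\ \sum_{j\in I}e^{-b_j^2}\gamma(Q_i\cap Q_j).$$

Fix $0<\beta<1$. By (4), at most $m^\beta/\bar\Phi(h)=m^{\beta+o(1)}$ indices $i\in I$ have $\gamma(Q_i)>m^{-\beta}$, and for each of them the inner sum is at most $2\pi$. For every other $i$, Lemma 4 applies to $K=Q_i$, which is an intersection of at most $m$ halfspaces. Therefore
$$\operatorname{Var}Z\le2\,\mathbb ES_1^2+2\,\mathbb ES_2^2\le m\exp\big(-(2-o(1))\sqrt{\beta\kappa L}\big).$$
As $\beta<1$ was arbitrary, this matches the lower bound of section 4. □

## 7 Fixed dimension

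In this section, implied constants depend on $s\ge2$. Let $\omega(m)=\log m$ for $s=2$ and $\omega(m)=m^{(s-2)/(s-1)}$ for $s\ge3$. Put
$$N_n=\sum_{i:\,|b_i|\le n}\mathbf 1_{Q_i}.$$

**Lemma 5.** $\displaystyle\int_{\mathbb B}N_1^2\,d\lambda=O(\omega(m))$.

**Proof.** For $|b_i|\le1$, let $G_i=F_i\cap\pi_i(\mathbb B)$ and $C_i=G_i+[-2,2]a_i$. Then $Q_i\cap\mathbb B\subseteq C_i\subseteq4\mathbb B$. Discard the $C_i$ of volume zero. Half of the volume of $C_i$ lies in $O_i$, so every Borel set $U$ satisfies
$$\sum_{i:\,C_i\subseteq U}\lambda(C_i)\le2\lambda(U).\tag{12}$$
In particular, $\sum_i\lambda(C_i)=O(1)$.

Let $R_{ij}$ be the least $R\ge1$ such that $C_j-C_j\subseteq R(C_i-C_i)$. We claim that
$$\lambda(C_i\cap C_j)\le s\,\lambda(C_j)/R_{ij}.\tag{13}$$
This is clear if $R_{ij}=1$. Otherwise there is a direction in which $C_j$ has width $\delta$ and $C_i$ has width $\delta/R_{ij}$. Each section of $C_j$ orthogonal to this direction has area at most $s\lambda(C_j)/\delta$, since $C_j$ contains two cones over it whose heights sum to $\delta$. Integrating over the width of $C_i$ gives (13).

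Fix $i$ and $x_i\in C_i$. If $C_j$ meets $C_i$ and $R_{ij}\le R$, then
$$C_j\subseteq\big(x_i+2R(C_i-C_i)\big)\cap4\mathbb B .$$
This set lies in a cylinder of height $8$ over a translate of $2R(G_i-G_i)$. By the Rogers–Shephard inequality [17], the $(s-1)$-dimensional volume of $G_i-G_i$ is at most $\binom{2s-2}{s-1}$ times that of $G_i$. So the cylinder has volume $O(R^{s-1})\lambda(C_i)$. From (12) and (13),
$$\sum_{j:\ R/2<R_{ij}\le R}\lambda(C_i\cap C_j)=O(R^{s-2})\,\lambda(C_i).$$

Let $R_0$ be a power of two within a factor two of $m^{1/(s-1)}$. Summing the last estimate over $i$ and over $R=1,2,4,\dots,R_0$ gives $O(\omega(m))$. By (13), the pairs with $R_{ij}>R_0$ contribute $O(m/R_0)=O(\omega(m))$. □

**The proof of part (ii).** For integers $r\ge n$, Lemma 5 applied to $P/r$ gives $\int_{r\mathbb B}N_n^2\,d\lambda=O(r^s\omega(m))$. Summing over spherical shells with their Gaussian weights, we obtain $\mathbb EN_n(X)^2=O(n^s\omega(m))$. Since
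$$S\le\sum_{n\ge1}\varphi(n-1)N_n(X),$$
Minkowski's inequality yields $\operatorname{Var}Z\le\mathbb ES^2=O(\omega(m))$. The matching lower bounds are in section 4. □

## Appendix

We use the following standard facts.

**(A1)** A ball of radius $\rho$ in $\mathbb R^k$ has standard Gaussian measure at most $(\rho^2/2)^{k/2}/\Gamma(k/2+1)\le(e\rho^2/k)^{k/2}$.

**(A2)** If $w$ is 1-Lipschitz and $t\ge0$, then $\mathbb Ee^{tw(X)}\le e^{t\mathbb Ew(X)+t^2/2}$ and $\mathbb P\{w(X)\le\mathbb Ew(X)-t\}\le e^{-t^2/2}$. See [11].

**(A3)** A real log-concave random variable $\zeta$ with mean zero and variance one satisfies $\mathbb P\{|\zeta|>t\}\le e^{1-t}$. See [12, section 5].

**(A4)** The standard deviation of a nonnegative log-concave random variable is at most its mean. See [2].

**(A5)** If $K$ is convex and $\gamma(K)>0$, then $\gamma(\cdot\mid K)$ has log-concave marginals, and its covariance matrix is at most the identity. See [3].

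**Proposition 1.** *Let $m$ be large and let $K$ be closed and convex with $\gamma(K)\ge m^{-2}$. Let $z$ and $\Sigma$ be the mean and covariance matrix of $\gamma(\cdot\mid K)$. Then*
$$\|z\|\le2\sqrt L,\qquad \tfrac12m^{-2}\,\mathbb B\subseteq\Sigma^{1/2}\mathbb B\subseteq\mathbb B\cap(K-z),$$
*and $\Sigma^{1/2}$ has at most $L$ eigenvalues that do not exceed $L^{-2}$.*

**Proof.** Jensen's inequality gives
$$e^{\|z\|^2}\le\mathbb E[e^{\langle z,X\rangle}\mid X\in K]\le m^2e^{\|z\|^2/2},$$
which is the first assertion.

Each one-dimensional marginal has density at most $m^2/\sqrt{2\pi}$, hence variance at least $2\pi/(12m^4)$. This gives the first inclusion. The inclusion in $\mathbb B$ is (A5). By (A4), the distance from $z$ to a supporting hyperplane of $K$ with unit normal $u$ is at least $\|\Sigma^{1/2}u\|$. This gives the inclusion in $K-z$.

Finally, let $\Pi$ project onto the span of the eigenvectors with eigenvalues at most $L^{-2}$, and suppose that its rank is $d\ge1$. By Markov's inequality, $\|\Pi(x-z)\|^2\le2dL^{-4}$ on at least half of the mass of $K$. Then (A1) yields $m^{-2}/2\le(2eL^{-4})^{d/2}$, so $d\le L$ for large $m$. □

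**Proposition 2.** *Let $K$ be closed and convex, and define $W$ as in section 6. For compact convex sets $M$ and $M'$, the function $t\mapsto W(M'+tM)$, $t\ge0$, is a polynomial of degree at most $\dim M$ with nonnegative coefficients.*

**Proof.** For $u>0$ the set $K_u=\{x\in K:g(x)\ge u\}$ is compact and convex, and
$$W(M'+tM)=\int_0^\infty\lambda(K_u+M'+tM)\,du .$$
By Minkowski's theorem on mixed volumes [17, section 5.1], the integrand is a polynomial of the stated kind. The integral is finite by (9). □
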